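# Minimum Number of Monochromatic Cliques of an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random two-coloring of the vertices of a graph with $t$ copies of $K_r$ makes $2^{1-r}t$ of them monochromatic on average. We ask by how much the best coloring must improve on this. In a complete graph the saving is of order $t^{1-1/r}$, and for $r=2$ a theorem of Edwards says that this order is the smallest possible. We show that, for fixed $r$, complete graphs are extremal up to a constant factor if and only if $r\le 4$. In particular, every graph with $t$ copies of $K_4$ has a coloring with at most $t/8-ct^{3/4}$ monochromatic copies. For $r\ge5$ we place the smallest saving between the orders $t^{(2r-2)/(3r-4)}$ and $t^{\gamma_r}$, with an explicit $\gamma_r<\frac34+\frac1{4r}$. The lower bounds use an estimate for the Lovász theta function in terms of the number of cliques. The upper bounds for $r\ge5$ use random subgraphs of blown-up elliptic quadrics.

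## 1. Introduction

A classical theorem of Edwards [7] states that the vertices of any graph with $m$ edges can be two-colored so that at most
$$\frac m2-\frac{\sqrt{8m+1}-1}{8}$$
edges are monochromatic. Complete graphs of odd order attain this bound. In this paper we ask whether complete graphs remain the worst host graphs when monochromatic cliques are counted instead of edges.

Following Dandi, Gamarnik and Zhu [6], let $\mathrm{MinM}(G,F)$ be the minimum number of monochromatic copies of $F$ over all two-colorings of $V(G)$. They study this quantity for strictly 1-balanced $F$ in the random graph $\mathbb G(n,p)$, at the density where there are linearly many copies. Here $F=K_r$ and the host graph is arbitrary.

Fix $r\ge2$. A *clique* means a copy of $K_r$, and $t(G)$ is the number of cliques of $G$. Define the *surplus* of $G$ and its extremal value by
$$\mathrm{sp}(G)=2^{1-r}t(G)-\mathrm{MinM}(G,K_r),\qquad \mathrm{sp}_r(t)=\min\{\mathrm{sp}(G):t(G)=t\}.$$
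We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $r$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Balanced colorings are optimal for $K_n$, so $\mathrm{sp}(K_n)\asymp n^{r-1}\asymp t(K_n)^{1-1/r}$ for large $n$.

The surplus has been studied for general $r$-uniform hypergraphs with $t$ edges, where complete hypergraphs are far from extremal for every $r\ge3$. Conlon, Fox, Kwan and Sudakov [5] observed that Steiner triple systems have surplus of order $t^{1/2}$. For $r\ge4$ they proved a lower bound of order $t^{5/9}$ and gave random hypergraphs with surplus $O(t^{2/3})$. Janzer and Portier [11] obtained lower bounds of order $t^{2/3-\varepsilon}$ for $r\ge r_0(\varepsilon)$, and of order $t^{3/4}$ for linear hypergraphs with $r\ge4$. The examples in [5] are not the clique families of graphs, and for such families the answer is different.

**Theorem 1.1.** *Let $r\ge2$ be fixed. Then $\mathrm{sp}_r(t)\asymp t^{1-1/r}$ if and only if $r\le4$.*

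Theorem 1.1 follows from the next two results. For $r\ge5$ put
$$\nu_r=\frac{2(r^2-5r+5)}{(r-1)(r-2)}\in(0,2),\qquad \gamma_r=1-\frac{r-2}{4r-6+\nu_r}.$$

**Theorem 1.2.** *For every $r\ge2$ we have $\mathrm{sp}_r(t)\lesssim t^{1-1/r}$. For every $r\ge5$ we have $\mathrm{sp}_r(t)\lesssim t^{\gamma_r}$.*

Since $(r-1)\nu_r<2(r-3)$, we have
$$\gamma_r<\frac34+\frac1{4r}\le1-\frac1r\qquad(r\ge5).$$
The middle exponent comes from $\mathbb G(n,p)$ at $p=n^{-2/(r+1)}$, which is denser than the regime of [6]; see Example 2.2. Random graphs therefore beat complete graphs for $r\ge6$. At $r=5$ the two exponents coincide. We break the tie with a graph defined by a quadratic form, which has polynomially fewer cliques than its density suggests. Quadratic forms were used to suppress cliques in pseudorandom graphs in [3].

**Theorem 1.3.** *Let $G$ be a graph with $t$ cliques. If $r\in\{2,3\}$, then $\mathrm{sp}(G)\gtrsim t^{1-1/r}$. If $r\ge4$, then*
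$$\mathrm{sp}(G)\gtrsim t^{\frac{2r-2}{3r-4}}.$$

The last exponent equals $3/4$ for $r=4$. For every $r\ge4$ it exceeds $2/3$, so it cannot follow from a bound valid for all hypergraphs. We do not determine the exponent for $r\ge5$. For $K_5$ the two theorems give $8/11$ and $71/89$.

The proof of Theorem 1.3 uses Gaussian rounding [8] in two ways. Vertices and edges that lie in many cliques are handled through the Lovász theta function [13], as Balla, Janzer and Sudakov [2] did for graph cuts. For this we extend the Alon–Kahale bound [1] from $K_r$-free graphs to graphs with a given number of cliques. For the remaining cliques we color some vertices at random and build vectors from the resulting signs. This construction, and the scheme of first reducing to small degrees and codegrees, come from [11] and [5].

**Organization.** Section 2 proves Theorem 1.2. Section 3 reduces lower bounds on the surplus to estimates for orthogonal representations, and settles $r\le3$. Section 4 proves the estimates needed for $r\ge4$. Section 5 completes the proof of Theorem 1.3.

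## 2. Graphs with small surplus

In this section $s=\binom r2$. We first control the surplus of a random subgraph.

**Lemma 2.1.** *Let $\Gamma$ be a graph with $n$ vertices and at least one clique. Form $\Gamma_p$ by keeping each edge independently with probability $p>0$. Put $\mu=p^st(\Gamma)$ and*
$$D=\sum_{|K\cap K'|\ge2}p^{\,2s-\binom{|K\cap K'|}2},$$
*where the sum is over ordered pairs of cliques, including $K=K'$. With probability at least $1-1/n-(2/e)^n$,*
$$|t(\Gamma_p)-\mu|\le\sqrt{nD}\qquad\text{and}\qquad \mathrm{sp}(\Gamma_p)\le p^s\,\mathrm{sp}(\Gamma)+2\sqrt{nD}.$$

*Proof.* The variance of $t(\Gamma_p)$ is at most $D$, so the first bound fails with probability at most $1/n$. Fix a coloring and let $N$ count its monochromatic cliques in $\Gamma_p$. Then $\mathbb EN\ge p^s\,\mathrm{MinM}(\Gamma,K_r)$. Janson's inequality [10, Theorem 2.14] gives $\mathbb P(N\le\mathbb EN-x)\le e^{-x^2/(2D)}$. Take $x=\sqrt{2nD}$ and sum over the $2^n$ colorings. The second bound follows because $2^{1-r}+\sqrt2<2$. ∎

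**Example 2.2.** Take $\Gamma=K_n$, $r\ge3$ and $p=n^{-2/(r+1)}$. The sequence $n^jp^{\binom j2}$ is log-concave in $j$, and it equals $n^{2r/(r+1)}\asymp\mu$ at both $j=2$ and $j=r$. Hence
$$D\lesssim\mu^2\sum_{j=2}^r\Big(n^jp^{\binom j2}\Big)^{-1}\lesssim\mu.$$
With high probability, $\mathbb G(n,p)$ therefore has $t\asymp\mu$ cliques and surplus $\lesssim\mu/n+\sqrt{n\mu}\lesssim t^{3/4+1/(4r)}$.

Now let $r\ge5$ and let $q$ be a large prime. Equip $\mathbb F_q^{2r}$ with a nondegenerate quadratic form of elliptic type. A *point* is a singular one-dimensional subspace. Let $\Gamma$ be the graph on the points in which distinct orthogonal points are adjacent.

We use the following standard facts [4, Chapters 2–3]. Points are pairwise orthogonal exactly when they span a totally singular subspace. Such a subspace $U$ has dimension $i\le r-1$. The quotient $U^\perp/U$ is elliptic of dimension $2(r-i)$ and has $(q^{r-i}+1)(q^{r-i-1}-1)/(q-1)$ points. Thus $U^\perp$ contains $\asymp q^{2r-2-i}$ points outside $U$ if $i\le r-2$, and none if $i=r-1$. We write $|U|$ for the number of points of $U$, so that $|U|\asymp q^{i-1}$ for $i\ge1$.

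Put
$$e_i=\sum_{l=0}^{i-1}(2r-2-l),\qquad E(i,j)=e_i+(j-i)(i-1).$$
Then $E(r-1,r)=e_r-1$, and
$$E(i+1,j)-E(i,j)=2r-2+j-3i\ge3\qquad\text{if } i+1\le\min(j,r-1).\tag{2.1}$$

Call a tuple *orthogonal* if its entries are pairwise orthogonal points, with repetitions allowed. Its *rank* is the dimension of its span. Suppose we append $u$ entries to an orthogonal tuple of rank $i$ to obtain one of rank $l$. Some $l-i$ of the new entries raise the rank, and the others lie in the final span. So the number of ways to do this is
$$\lesssim q^{E(l,\,i+u)-e_i}.\tag{2.2}$$
By (2.1), the total number of orthogonal extensions by $u$ entries is
$$\lesssim q^{e_{i+u}-e_i}\ \text{ if } i+u<r,\qquad\quad \lesssim q^{e_r-1-e_i}\ \text{ if } i+u=r.\tag{2.3}$$

**Lemma 2.3.** *For large $q$ we have $t(\Gamma)\asymp q^{e_r-1}$ and $\mathrm{sp}(\Gamma)\lesssim q^{2-r}t(\Gamma)$.*

*Proof.* There are $\asymp q^{e_r-1}$ orthogonal $r$-tuples. The upper bound is (2.3), and for the lower bound we choose $r-1$ independent points and one more point in their span. The number with a repeated entry is $\lesssim q^{e_{r-1}}=q^{2-r}q^{e_r-1}$. This proves the first claim.

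Fix a coloring $\sigma$ with values $\pm1$. For an $r$-tuple $x$ of points, let $f(x)=\mathbf 1\{x\text{ is monochromatic}\}-2^{1-r}$. Let $Z$ be the sum of $f$ over all orthogonal $r$-tuples. By the bound on tuples with repetitions, it suffices to prove $Z\ge-Cq^{2-r}q^{e_r-1}$.

For a nonzero totally singular subspace $U$, let $m_U$ be the average of $\sigma$ over its points. The sum of $f$ over all $r$-tuples of points of $U$ is $|U|^r\psi(m_U)$, where
$$\psi(m)=2^{-r}\big((1+m)^r+(1-m)^r\big)-2^{1-r}\asymp m^2\qquad(|m|\le1).$$
By Möbius inversion in the lattice of subspaces, the sum of $f$ over tuples spanning a given totally singular subspace $W$ is
$$\sum_{0\ne U\subseteq W}(-1)^hq^{\binom h2}|U|^r\psi(m_U),\qquad h=\dim W-\dim U.$$
The number of $W$ of each dimension containing $U$ depends only on $\dim U$. Summing over $W$ therefore gives
$$Z=\sum_{i=1}^{r-1}a_i\,\mathbb E\psi(m_{U_i}),$$
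where $U_i$ is a uniformly random totally singular $i$-space and the $a_i$ do not depend on $\sigma$.

There are $\asymp q^{e_l-l(l-1)}$ totally singular $l$-spaces, so $a_{r-1}\asymp q^{e_r-1}$. Each has $\asymp q^{ih}$ subspaces of dimension $i=l-h$. The contribution of the $l$-spaces to $|a_i|$ is thus of order $q$ to the power
$$e_l-l(l-1)+ih+\binom h2+r(i-1)=E(l,r)-h(r-i)+\binom h2.$$
By (2.1) and $r-i\ge h+1$, this exponent is at most $e_r-1-3(r-1-l)-2h$. Hence
$$|a_i|\lesssim q^{-2(r-1-i)}a_{r-1}.$$

We may generate $U_i$ as a uniform subspace of $W=U_{r-1}$. Given $W$, a random pair of distinct points of $U_i$ is a uniform pair of distinct points of $W$. The product of their colors has mean at most $m_W^2$. With $A=\mathbb Em_W^2$, it follows that $\mathbb Em_{U_i}^2\le A+1/|U_i|$. Therefore, for large $q$,
$$\frac Z{a_{r-1}}\ge cA-C\sum_{i=1}^{r-2}q^{-2(r-1-i)}\big(A+q^{1-i}\big)\ge-C'q^{2-r}.\qquad∎$$

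*Proof of Theorem 1.2.* We claim that, to prove $\mathrm{sp}_r(t)\lesssim t^\gamma$ with $\gamma>0$, it suffices to find graphs with $t_i$ cliques and surplus $\lesssim t_i^\gamma$, where $t_i\to\infty$ and $t_{i+1}\lesssim t_i$. Indeed, surplus is additive under disjoint unions. Given a large $t$, take the last $i$ with $t_i\le t$ and repeat with $t-t_i$. The remainders decrease geometrically, and a bounded remainder is supplied by disjoint cliques. Complete graphs now give the first assertion.

Let $r\ge5$ and $\nu=\nu_r$. Form $\Gamma'$ by replacing each vertex of $\Gamma$ by an independent set of size $b=\lceil q^\nu\rceil$, and each edge by a complete bipartite graph. Then $\Gamma'$ has $n\asymp q^{2r-2+\nu}$ vertices and $b^rt(\Gamma)$ cliques. Choosing one random vertex from each class shows that $\mathrm{MinM}(\Gamma',K_r)\ge b^r\,\mathrm{MinM}(\Gamma,K_r)$. Hence $\mathrm{sp}(\Gamma')\lesssim q^{2-r}t(\Gamma')$.

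We apply Lemma 2.1 to $\Gamma'$ with $p=q^{-1-\nu}$. Define
$$\phi_j=j(2r-2+\nu)-\binom j2(2+\nu),\qquad\text{so that}\qquad b^jp^{\binom j2}q^{e_j}\asymp q^{\phi_j}.$$
We have $\phi_2=4r-6+\nu$ and $\phi_3=6r-12\ge\phi_2+1$. The choice of $\nu$ gives $\phi_r=\phi_2+1$. By concavity, $\phi_j\ge\phi_2+1$ for $3\le j\le r$. Also $\mu\asymp q^{\phi_r-1}=q^{\phi_2}$.

To bound $D$, consider pairs of cliques sharing exactly $j\ge2$ vertices, and put $u=r-j$. The shared vertices project to $j$ distinct points, say of rank $i=j-h$.

If $h=0$, then (2.2) and (2.3) bound the number of projected configurations by a constant times
$$q^{e_j}\big(q^{e_r-1-e_j}\big)^2=q^{2e_r-e_j-2}.$$

If $h\ge1$, which requires $j\ge3$, then $e_j-e_i\ge h(2r-1-j)$ and $i-1\le j-2$. These give $E(i,j)\le e_j-h(2u+1)$. Also $e_{i+u}-e_i=e_r-e_j+uh$. The number of projected configurations is then
$$\lesssim q^{e_j-h(2u+1)}\big(q^{e_r-e_j+uh}\big)^2\le q^{2e_r-e_j-1}.$$

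Each configuration has at most $b^{2r-j}$ lifts to $\Gamma'$. Therefore
$$D\lesssim q^{2\phi_r-\phi_2-2}+\sum_{j=3}^rq^{2\phi_r-\phi_j-1}\lesssim\mu.$$
Since $\sqrt{n/\mu}\asymp q^{2-r}$, Lemma 2.1 yields a graph with $\asymp\mu$ cliques and surplus $\lesssim q^{2-r}\mu\asymp\mu^{\gamma_r}$. By Bertrand's postulate, letting $q$ run through the large primes gives the required sequence. ∎

## 3. Reduction to orthogonal representations

From now on $G=(V,E)$ is a graph with $t\ge1$ cliques. For $A\subseteq V$, let $w(A)$ be the number of cliques containing $A$. We abbreviate $w_v=w(\{v\})$ and $w_{uv}=w(\{u,v\})$. Sums over pairs are over unordered pairs of distinct vertices, so $\sum w_{uv}=\binom r2t$.

For $\sigma\in\{\pm1\}^V$, put $\sigma_A=\prod_{a\in A}\sigma_a$. The number of monochromatic cliques is
$$2^{1-r}\sum_K\ \sum_{A\subseteq K,\ |A|\text{ even}}\sigma_A.\tag{3.1}$$

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. The next lemma is a form of [11, Theorem 2.1].

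**Lemma 3.1.** *Let $X\subseteq V$, and let $(\sigma_x)_{x\in X}$ be independent uniform signs. Let $R$ be a correlation matrix indexed by $V\setminus X$, possibly depending on these signs. Then, with $C=C(r)$,*
$$2^{r-1}\mathrm{sp}(G)\ge-\frac2\pi\sum_{u,v\notin X}\ \sum_{\substack{A\subseteq X\\|A|\text{ even}}}w(A\cup\{u,v\})\,\mathbb E[R_{uv}\sigma_A]-C\sum_{u,v\notin X}w_{uv}\,\mathbb ER_{uv}^2.$$

*Proof.* Given the signs on $X$, color $V\setminus X$ by the signs of a centered Gaussian vector with covariance $R$. Let $B\subseteq V\setminus X$ with $1\le|B|\le r$. The conditional mean of $\sigma_B$ is a function of the correlations within $B$. It is smooth near the origin and vanishes there. If only one correlation $R_{uv}$ is nonzero, it equals $\frac2\pi\arcsin R_{uv}$ when $B=\{u,v\}$, and zero otherwise.

By Taylor's theorem, the conditional mean is $\frac2\pi R_{uv}+O(R_{uv}^2)$ when $B=\{u,v\}$, and $O(\sum_{u,v\in B}R_{uv}^2)$ when $|B|\ne2$. Away from the origin these estimates hold trivially. Substitute them in (3.1), and note that nonempty subsets of $X$ contribute zero in expectation. ∎

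An *orthogonal representation* of a graph assigns a Euclidean vector $v_a$ to each vertex $a$, so that distinct nonadjacent vertices receive orthogonal vectors. For $H\subseteq E$, let $\lambda(H)$ be the least number such that every orthogonal representation of $G$ satisfies
$$\sum_{ab\in H}\langle v_a,v_b\rangle\le\lambda(H)\sum_{a\in V}\|v_a\|^2.$$
If $H$ is nonempty, then $\lambda(H)\ge1/2$, with equality when $H$ is a matching. For $r=2$ and $H=E$, the next proposition is [2, Theorem 1.5] up to the constant.

**Proposition 3.2.** *For every $H\subseteq E$,*
$$\sum_{uv\in H}w_{uv}\lesssim\lambda(H)\,\mathrm{sp}(G).$$

*Proof.* Assume $H\neq\emptyset$ and put $\lambda=\lambda(H)$. Let $\mathcal C$ be the cone of symmetric matrices that agree with some positive semidefinite matrix on the diagonal and on $E$. It is closed, because the diagonal of a positive semidefinite matrix bounds all its entries. Its dual cone consists of the Gram matrices of orthogonal representations.

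Let $A_H$ be the adjacency matrix of $H$. By the definition of $\lambda$, the matrix $I-A_H/(2\lambda)$ has nonnegative inner product with every such Gram matrix. It therefore lies in $\mathcal C$. Mixing with the identity gives, for each $\varepsilon\in[0,1]$, a correlation matrix equal to $-\varepsilon/(2\lambda)$ on $H$ and to zero on $E\setminus H$. Lemma 3.1 with $X=\emptyset$ gives
$$2^{r-1}\mathrm{sp}(G)\ge\Big(\frac{\varepsilon}{\pi\lambda}-\frac{C\varepsilon^2}{4\lambda^2}\Big)\sum_{uv\in H}w_{uv}.$$
Since $\lambda\ge1/2$, a small constant $\varepsilon$ finishes the proof. ∎

*Proof of Theorem 1.3 for $r\le3$.* Delete all vertices and edges that lie in no clique. Take an orthogonal representation, and let $M$ be the Gram matrix of its nonzero vectors, normalized to unit length. Since $r\le3$, each nonzero term of $\operatorname{tr}M^r$ is supported on a vertex, an edge or a clique. There are $O(t)$ such terms, each at most $1$ in absolute value. So the largest eigenvalue of $M$ is $O(t^{1/r})$, and $\lambda(E)\lesssim t^{1/r}$. Apply Proposition 3.2 with $H=E$. ∎

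For triangle-free graphs this trace argument goes back to Kashin and Konyagin [12]. Related bounds on the chromatic number in terms of the number of triangles are due to Harris [9].

## 4. Extremizing vector sums

In the rest of the paper $r\ge4$. A closed walk of length four need not span a complete graph, so we replace the trace by an induction over neighborhoods.

Consider an orthogonal representation of a graph on a nonempty vertex set $W$, with $x_a=\|v_a\|>0$ for all $a$. For $U\subseteq W$, let $t_j(U)$ be the number of copies of $K_j$ in $U$, and put
$$g(U)=\Big\|\sum_{a\in U}v_a\Big\|,\qquad y(U)=\max_{a\in U}x_a,\qquad z(U)=\Big(\sum_{a\in U}x_a^2\Big)^{1/2}.$$
All three vanish for $U=\emptyset$.

**Lemma 4.1.** *Suppose that every $U\subseteq W$ satisfies*
$$\sum_{a\in U}x_a\le\alpha\,g(U)\qquad\text{and}\qquad z(U)^2\le\beta\,g(U).\tag{4.1}$$
*Then for $1\le i\le4$, $i\le j\le r$ and $U\subseteq W$, we have $g(U)\lesssim\beta\alpha^{j-2}+F_{i,j}(U)$, where*
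$$F_{1,j}=y\,t_j,\qquad F_{2,j}=y\,t_j^{1/2},\qquad F_{3,j}=(yz)^{1/2}\,t_j^{1/4},\qquad F_{4,j}=z\,t_j^{1/8}.$$

*Proof.* The triangle inequality gives $\alpha\ge1$. Order $W$ so that $x_a$ is nonincreasing, and let $U_a$ be the set of later neighbors of $a$ in $U$. Then $y(U_a)\le x_a$, and $\sum_{a\in U}t_{j-1}(U_a)=t_j(U)$ for $j\ge2$. Expanding the square gives
$$g(U)^2\le z(U)^2+2\sum_{a\in U}x_a\,g(U_a).$$
Suppose that $j\ge2$ and $g(U_a)\lesssim\beta\alpha^{j-3}+F_a$ for all $a\in U$, with $F_a\ge0$. By (4.1), $g(U)^2\lesssim\beta\alpha^{j-2}g(U)+\sum_ax_aF_a$. Hence
$$g(U)\lesssim\beta\alpha^{j-2}+\Big(\sum_{a\in U}x_aF_a\Big)^{1/2}.\tag{4.2}$$

A $K_1$-free set is empty, and if $U$ is $K_j$-free then every $U_a$ is $K_{j-1}$-free. Induction using (4.2) with $F_a=0$ shows that $g(U)\lesssim\beta\alpha^{j-2}$ for $K_j$-free $U$. Any $U$ becomes $K_j$-free after the deletion of at most $t_j(U)$ vertices. This proves the case $i=1$.

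Each further case follows from the previous one by (4.2) with $F_a=F_{i-1,j-1}(U_a)$. Write $y,z,t_j$ for the values at $U$, and put $n_a=t_{j-1}(U_a)$. For $i=2,3,4$ respectively, the sum in (4.2) is at most
$$\sum_ax_a^2n_a\le y^2t_j,\qquad\sum_ax_a^2n_a^{1/2}\le yz\,t_j^{1/2},\qquad z^{1/2}\sum_ax_a^{3/2}n_a^{1/4}\le z^2t_j^{1/4}.$$
The second bound uses Cauchy–Schwarz. The third uses Hölder's inequality with exponents $4/3$ and $4$. ∎

The first consequence is a bound on the theta function of the complement of a graph. Its case $t=0$ is due to Alon and Kahale [1].

**Proposition 4.2.** *Let $r\ge4$. Every orthogonal representation of a graph with at most $n$ vertices and at most $t$ cliques satisfies*
$$\Big\|\sum_av_a\Big\|^2\lesssim\big(n^{1-2/r}+t^{1/4}\big)\sum_a\|v_a\|^2.$$

*Proof.* Discard zero vectors and normalize the others to unit vectors $u_a$. It suffices to bound the largest eigenvalue $\theta$ of their Gram matrix. Take a corresponding unit eigenvector $(\xi_a)$, and redefine $v_a=\xi_au_a$ and $x_a=|\xi_a|$. Then $e=\theta^{-1/2}\sum_av_a$ is a unit vector, and $\langle v_a,e\rangle=\sqrt\theta\,x_a^2$. Thus $g(U)\ge\sqrt\theta\,z(U)^2$ for all $U$.

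Let $W=\{a:x_a^2\ge1/(2n)\}$. Then $z(W)^2\ge1/2$, so $g(W)\ge\sqrt\theta/2$. On $W$, condition (4.1) holds with $\alpha=\sqrt{2n/\theta}$ and $\beta=\theta^{-1/2}$. Lemma 4.1 with $i=4$ and $j=r$ gives
$$\sqrt\theta\lesssim\theta^{-1/2}(n/\theta)^{(r-2)/2}+t^{1/8}.$$
Hence $\theta\lesssim n^{1-2/r}$ or $\theta\lesssim t^{1/4}$. ∎

The second consequence is a local bound.

**Proposition 4.3.** *Let $r\ge4$. Suppose that $H\subseteq E$ has maximum degree at most $d$, and that $w_v\le\Delta$ for every vertex $v$ incident with $H$. Then*
$$\lambda(H)\lesssim d^{\frac{r-2}{r-1}}+(d\Delta)^{1/4}.$$

*Proof.* First consider an orthogonal representation, by vectors of norm at most $1$, of a graph with at most $d$ vertices and at most $\Delta$ copies of $K_{r-1}$. Suppose the sum of the vectors has norm $g>0$ and direction $e$. Let $W=\{a:\langle v_a,e\rangle\ge g/(2d)\}$. Then $g(W)\ge g/2$, and $|U|\le(2d/g)\,g(U)$ for $U\subseteq W$. So (4.1) holds with $\alpha=\beta=2d/g$. Lemma 4.1 with $i=3$ and $j=r-1$ gives $g\lesssim(d/g)^{r-2}+(d\Delta)^{1/4}$. Therefore
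$$g\lesssim d^{\frac{r-2}{r-1}}+(d\Delta)^{1/4}.\tag{4.3}$$

Now take any orthogonal representation of $G$ and order $V$ by nonincreasing norm. Let $N_a$ be the set of later $H$-neighbors of $a$. Then
$$\sum_{ab\in H}\langle v_a,v_b\rangle\le\sum_{a:\,v_a\ne0}\|v_a\|^2\,\Big\|\sum_{b\in N_a}\frac{v_b}{\|v_a\|}\Big\|.$$
Each $G[N_a]$ has at most $d$ vertices and at most $\Delta$ copies of $K_{r-1}$. So (4.3) applies to each inner sum. ∎

## 5. Proof of Theorem 1.3

It remains to treat $r\ge4$. Put
$$S=\mathrm{sp}(G),\qquad k=t^{\frac{r-2}{3r-4}},\qquad\omega=k^{\frac{r-3}{r-2}}.$$
We must show $S\gtrsim t/k$. Note that $t/k^2=k^{r/(r-2)}$ and $t\le k^4$. Proposition 3.2 applied to one edge of a clique gives $S\gtrsim1$, so we may assume that $k$ is large.

We first remove vertices and edges that lie in too many cliques.

**Lemma 5.1.** *There is $\eta=\eta(r)>0$ such that, if $S\le\eta t/k$, then some $L\subseteq V$ has the following properties.*

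*(a) We have $w_v\le k^2$ and $w_{uv}\le k$ for all distinct $u,v\in L$.*

*(b) We have $\sum_{u,v\in L}w_{uv}^2\lesssim\frac tk\big(k^{2-\frac1{r-1}}+k^{7/4}\big)$.*

*(c) At least $2^{-r}t$ cliques lie in $L$ and have $w_{uv}\le\omega$ on all their edges.*

*Proof.* Let $B=\{v:w_v>k^2\}$, so that $|B|\le rk^{r/(r-2)}$. Proposition 4.2 gives $\lambda(E(G[B]))\lesssim k$. By Proposition 3.2, only $O(kS)$ cliques lie inside $B$. The coloring with classes $B$ and $V\setminus B$ has at least $2^{1-r}t-S$ monochromatic cliques. Thus at least $2^{1-r}t-O(kS)$ cliques avoid $B$.

For $h>0$, let $H_h$ be the set of edges of $G-B$ with $w_{uv}\ge h$. Its maximum degree is at most $rk^2/h$. Propositions 3.2 and 4.3 give
$$\sum_{uv\in H_h}w_{uv}\lesssim S\Big((k^2/h)^{\frac{r-2}{r-1}}+kh^{-1/4}\Big).\tag{5.1}$$
Taking $h=\omega$ shows that $O(kS)$ cliques contain an edge of $H_\omega$.

Let $M$ be a maximal matching in $H_k$. Proposition 3.2 gives $k|M|\lesssim S$, so the vertices of $M$ meet $O(kS)$ cliques. Put $L=V\setminus(B\cup V(M))$. Maximality of $M$ gives (a), and the preceding counts give (c) if $\eta$ is small. By (a), integrating (5.1) over $0<h\le k$ gives (b). ∎

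If $S>\eta t/k$ we are done, so fix such a set $L$. Only sets of even size occur in (3.1). We therefore let $\ell=r$ if $r$ is even, and $\ell=r-1$ if $r$ is odd. Put
$$m=\ell-2,\qquad\tau=(m!\,r\omega)^{1/m}.$$
Since $m\ge r-3$, we have $\omega\tau\lesssim k$.

**Lemma 5.2.** *There is a partition $L=Y\cup Z\cup X_1\cup\dots\cup X_m$, and a family $\mathcal L$ of at most $rt$ vertex sets of copies of $K_\ell$, each with one vertex in every class, such that:*

*(i) $\sum_{A\in\mathcal L}w(A)\gtrsim t$;*

*(ii) every vertex lies in at most $rk^2$ members, and every pair lies in at most $r\omega$ members;*

*(iii) at most $\tau$ members have any given intersection with $L\setminus Z$.*

*Proof.* Let $\mathcal F$ consist of the $\ell$-subsets of the cliques in Lemma 5.1(c). It has at most $rt$ members and satisfies (i) and (ii).

We claim that for every nonempty $\mathcal F'\subseteq\mathcal F$, some $(\ell-1)$-set lies in at least one and at most $\tau$ members of $\mathcal F'$. Suppose not. Fix two vertices of a member, and replace its other $m$ vertices one at a time while staying in $\mathcal F'$. Each step has more than $\tau$ choices, including the choice of keeping the vertex. Each final member arises from at most $m!$ sequences of choices. So the fixed pair lies in more than $\tau^m/m!=r\omega$ members, a contradiction.

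Starting with $\mathcal F$, repeatedly choose such an $(\ell-1)$-set $T$. In each remaining member containing $T$, mark the vertex outside $T$ and remove that member. No set $T$ is chosen twice.

Partition $L$ uniformly at random. Keep the members that meet every class and have their marked vertex in $Z$. This ensures (iii). Each member is kept with probability $(\ell-1)!/\ell^\ell$, so some partition preserves (i). ∎

Let $X=V\setminus(Y\cup Z)$ and give its vertices independent uniform signs. Write members of $\mathcal L$ as $(y,z,x)$, where $y\in Y$, $z\in Z$ and $x\subseteq X$ has size $m$. Define
$$c_{yz}=\frac1k\sum_{x:\,(y,z,x)\in\mathcal L}\sigma_x,\qquad\rho_{yy'}=\sum_{z\in Z}c_{yz}c_{y'z}.$$
We will give $y$ and $z$ correlation about $-\varepsilon c_{yz}$. This creates an unwanted correlation $\varepsilon^2\rho_{yy'}$ between $y$ and $y'$, which the next lemma controls.

**Lemma 5.3.** *For $y,y'\in Y$, possibly equal, for $z\in Z$, and for nonempty $A\subseteq X$,*
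$$\mathbb Ec_{yz}^2\lesssim\frac1k,\qquad|\mathbb E[\rho_{yy'}\sigma_A]|\lesssim\frac1k,\qquad0\le\mathbb E\rho_{yy'}\le r,\qquad\operatorname{Var}\rho_{yy'}\lesssim\frac{\omega^2}{k^2}.\tag{5.2}$$
*Moreover, summing over distinct $y,y'\in Y$,*
$$\sum_{y,y'}w_{yy'}\big(\mathbb E\rho_{yy'}+\mathbb E\rho_{yy'}^2\big)\lesssim\frac tk.\tag{5.3}$$

*Proof.* By (ii), $\mathbb Ec_{yz}^2\le r\omega/k^2$. Let $\mathcal P_{yy'}$ be the set of triples $(z,x,x')$ with $(y,z,x)\in\mathcal L$ and $(y',z,x')\in\mathcal L$. By (ii), $|\mathcal P_{yy'}|\le r^2k^2\omega$. Let $N_{yy'}(A)$ count the triples with $x\triangle x'=A$. Then
$$\mathbb E[\rho_{yy'}\sigma_A]=\frac{N_{yy'}(A)}{k^2},\qquad\operatorname{Var}\rho_{yy'}=\frac1{k^4}\sum_{\substack{(z,x,x')\in\mathcal P_{yy'}\\x\ne x'}}N_{yy'}(x\triangle x').\tag{5.4}$$

Clearly $N_{yy'}(\emptyset)\le rk^2$. If $A\ne\emptyset$, fix $a\in A$. One of the two members contains $a$, and that member together with $A$ determines the triple. By (ii), $N_{yy'}(A)\le2r\omega$. These bounds prove (5.2).

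**The variances in (5.3).** If $x\cap x'=\emptyset$, then $A=x\triangle x'$ has two vertices in each $X_i$. There are $2^m$ ways to split it into two transversals, and by (iii) each allows at most $\tau$ choices of $z$. Thus $N_{yy'}(A)\le2^m\tau$ in this case.

Let $b_{yy'}$ count the triples in $\mathcal P_{yy'}$ with $x\cap x'\ne\emptyset$. The two members of such a triple share a pair of vertices, so (ii) gives $\sum_{y,y'}b_{yy'}\lesssim|\mathcal L|\,\omega\lesssim t\omega$. By (5.4),
$$\operatorname{Var}\rho_{yy'}\lesssim\frac{\omega\tau}{k^2}+\frac{\omega\,b_{yy'}}{k^4}.$$
Using $w_{yy'}\le k$ for the second term, we obtain
$$\sum_{y,y'}w_{yy'}\operatorname{Var}\rho_{yy'}\lesssim\frac{t\omega\tau}{k^2}+\frac{t\omega^2}{k^3}\lesssim\frac tk.$$

**The means in (5.3).** Since $(\mathbb E\rho_{yy'})^2\le r\,\mathbb E\rho_{yy'}$, it remains to prove
$$k^{-2}\sum_{y,y'}w_{yy'}N_{yy'}(\emptyset)\lesssim t/k.\tag{5.5}$$
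Only adjacent $y,y'$ contribute. Suppose that both $(y,z,x)$ and $(y',z,x)$ belong to $\mathcal L$.

If $r$ is odd, then $\{y,y',z\}\cup x$ is a clique. Thus $N_{yy'}(\emptyset)\le w_{yy'}\le k$, and (5.5) follows.

If $r$ is even, then $\{y,y'\}\cup x$ is a clique. There are at most $w_{yy'}$ choices of $x$, and then at most $\tau$ choices of $z$. By Lemma 5.1(b), the left side of (5.5) is
$$\lesssim\frac tk\,\tau\big(k^{-\frac1{r-1}}+k^{-1/4}\big).$$
Here $\tau\asymp k^{(r-3)/(r-2)^2}$. This exponent is at most $1/(r-1)$ because $(r-3)(r-1)<(r-2)^2$. It is at most $1/4$ because $(r-4)^2\ge0$. This proves (5.5). ∎

*Proof of Theorem 1.3 for $r\ge4$.* Call $y\in Y$ *bad* if $\rho_{yy}>2r$. The hypercontractive inequality [14, Theorem 9.21] states that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ and every polynomial $f$ of degree at most $d$ in independent uniform signs. Apply it to $f=\rho_{yy}-\mathbb E\rho_{yy}$ with $p=4(r-2)$. By (5.2), $\|f\|_2\lesssim k^{-1/(r-2)}$, so Markov's inequality gives
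$$\mathbb P(y\text{ is bad})\lesssim k^{-4}.$$

Fix $0<\varepsilon\le(2r)^{-1/2}$ and orthonormal vectors $(\mathbf e_a)_{a\in Y\cup Z}$. Put $v_a=\mathbf e_a$ if $a\in Z$ or if $a$ is bad. For every other $y\in Y$, put
$$v_y=-\varepsilon\sum_{z\in Z}c_{yz}\mathbf e_z+\sqrt{1-\varepsilon^2\rho_{yy}}\;\mathbf e_y.$$
The Gram matrix $R$ of these unit vectors is a correlation matrix. Its off-diagonal entries involving a bad vertex are zero, and the others are
$$R_{zz'}=0,\qquad R_{yz}=-\varepsilon c_{yz},\qquad R_{yy'}=\varepsilon^2\rho_{yy'}.\tag{5.6}$$

Apply Lemma 3.1. By (5.2), the right sides of (5.6) have bounded second moments. By Cauchy–Schwarz, using them in place of $R$ on the bad events changes each $\mathbb E[R_{uv}\sigma_A]$ by $O(k^{-2})$. It can only increase $\mathbb ER_{uv}^2$. Since $\sum_{A\subseteq X}w(A\cup\{u,v\})\le2^rw_{uv}$, this substitution costs $O(t/k^2)$ in total.

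We have $\mathbb E[c_{yz}\sigma_A]=1/k$ if $(y,z,A)\in\mathcal L$, and zero otherwise. As $m$ is even, the pairs in $Y\times Z$ contribute
$$\frac{2\varepsilon}{\pi k}\sum_{A\in\mathcal L}w(A)\gtrsim\frac{\varepsilon t}k$$
to the first term in Lemma 3.1. By Lemma 5.3, the pairs within $Y$ contribute $O(\varepsilon^2t/k)$ to that term, and the whole quadratic error term is also $O(\varepsilon^2t/k)$. Thus, with $c_1,C_1>0$ depending only on $r$,
$$2^{r-1}S\ge\big(c_1\varepsilon-C_1\varepsilon^2-C_1/k\big)\frac tk.$$
Choose $\varepsilon$ to be a small constant. Since $k$ is large, $S\gtrsim t/k=t^{(2r-2)/(3r-4)}$. ∎
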